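# The Price of Not Broadcasting in Semi-Decentralized Learning: Tight Non-Convex Bounds under Every Stepsize Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-decentralized learning, a server averages the models of $K$ out of $n$ devices every $H$ rounds. It returns the result either to those devices (sampled-to-sampled, S2S) or to everyone (sampled-to-all, S2A). The bounds of Rodio et al. (2025) predict that this choice stops mattering when the heterogeneity $\zeta$ is small: both primitives should reach squared gradient norm $\epsilon$ in $O(N)$ rounds, where $N=L\Delta/\epsilon$ is the complexity of gradient descent.

We show that this prediction fails for non-convex objectives, and we determine the correct worst-case complexity. For $2\le K\le n/2$, S2S needs $\Theta(NHn/K)$ rounds, even when $\zeta$ is exponentially small in $N$ and even when the data are identically distributed. S2A needs $\Theta(N+NH/\log(\sqrt\epsilon/\zeta))$ rounds. One formula covers both primitives and every damped broadcast between them. The lower bound holds for every predetermined stepsize schedule bounded by $1/L$ and every sequence of sampled devices. A constant stepsize matches it on every network.

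## 1 Introduction

Semi-decentralized learning combines two kinds of communication. Nearby devices average their models over cheap device-to-device (D2D) links, and a server connects the resulting groups by occasionally averaging a few sampled models (Lin et al. 2021; Guo et al. 2022; Chen, Wang, and Brinton 2024). The server can return its average in two ways:

1. *Sampled-to-Sampled (S2S):* only the devices that contributed adopt it.
2. *Sampled-to-All (S2A):* every device adopts it.

Rodio et al. (2025) compare the two through upper bounds. In these bounds, every term containing the server period or the sampling rate is multiplied by a heterogeneity constant. For nearly homogeneous data, a rare and partial server step therefore appears to cost nothing.

This paper asks whether such a guarantee is possible. On a non-convex objective, gradient steps can amplify a small difference between two models exponentially. A broadcast erases the difference, which must then regrow from the level set by the heterogeneity. S2S only shrinks it by a factor of about $1-K/n$. We show that under S2S a single tiny perturbation can therefore keep the devices apart for the entire run, and that no stepsize schedule avoids the cost.

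**Our contributions.**

- We determine the worst-case complexity of S2S, S2A and all damped broadcasts at low heterogeneity, up to absolute constants (Theorems 1 and 2). S2A is faster than S2S by a factor that reaches $nH/K$.
- We deduce that the non-convex bounds of Rodio et al. cannot hold as stated, and we identify the missing term.
- We give one objective in the plane that forces the same S2S bound against adaptive stepsizes, when $K=2$ or the sampling is stratified (Theorem 3). With stratified sampling and large $N$, it also defeats every convex combination of past local models.

## 2 Related Work

The non-convex bound of Koloskova et al. (2020) for decentralized SGD contains a term equal to $N$ times the mixing time, independent of heterogeneity. For S2S this term is of order $NHn/K$. Our S2S upper bound is thus essentially theirs, under a different heterogeneity assumption; the new point is that the term is necessary. Takezawa, Koloskova, and Stich (2026) sharpen the analysis for nearly homogeneous data but retain such a term. They note that disconnected nodes may reach different stationary points whose average is not stationary, an effect also discussed by Zhang et al. (2016).

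The lower bounds of Woodworth, Patel, and Srebro (2020), Glasgow, Yuan, and Ma (2022), and Patel et al. (2026) concern local SGD on convex objectives. Qin, Etesami, and Uribe (2022) give a non-convex example, with distinct local objectives, on which local SGD fails for constant stepsizes above $2/(LH)$. Algorithm-independent non-convex bounds (Lu and De Sa 2021; Patel et al. 2022) force communication by giving different information to different devices. That method is unavailable when $\zeta\ll\sqrt\epsilon$, because one group of devices could then solve the problem alone.

Our construction borrows several ideas. Coupled chaotic systems synchronize only when the coupling outweighs the instability (Fujisaka and Yamada 1983). Composing expansive feature maps decorrelates nearby inputs (Poole et al. 2016), and we use Fourier features for this purpose (Rahimi and Recht 2007). Chaining bounded terms and rescaling follows Carmon et al. (2020).

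Three difficulties arise in our setting:

1. A schedule can pause until the devices agree, and the sampling affects where they meet. The instability must be present wherever that is.
2. Sustaining an instability uses up function value, while the sum of the stepsizes may far exceed $N/L$.
3. Regrowing the disagreement from the level $\zeta$ after each pause would lose a factor $\log(\sqrt\epsilon/\zeta)$, which can be of order $N$.

We handle these with a map that expands every small difference, a potential that is flat at the device models but steep at their average, and timers that activate each only when needed.

## 3 Problem Setting

**Network model.** The $n$ devices are partitioned into components. D2D mixing is given by a doubly stochastic matrix $W$ that is block diagonal along this partition. Our lower bounds use the *two-clique network*: $n$ is even, there are two components $\mathcal V_+$ and $\mathcal V_-$ of size $n/2$, and $W$ averages exactly within each.

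**Learning task.** Device $i$ has objective $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi)$, and $f=\frac1n\sum_i f_i$. All devices start at $x^{(0)}$. The goal is a point with $\|\nabla f\|^2\le\epsilon$. As in Rodio et al., performance is measured at the average $\bar x^{(t)}$ of the local models $x_i^{(t)}$.

**Notation.** The matrix $X$ has the local models as its columns. The projectors $\Pi$ and $\Pi_C$ average over all devices and within components, respectively. Logarithms are natural unless a base is shown. Asymptotic notation hides only absolute constants.

## 4 A Family of Communication Primitives

Fix $2\le K\le n$, $H\ge1$ and $\omega\in[0,1]$. Round $t=0,1,\dots$ proceeds as follows.

1. *Local descent.* Each device sets $x_i\leftarrow x_i-\eta_t\nabla F_i(x_i,\xi_i^t)$.
2. *D2D mixing.* $X\leftarrow XW$.
3. *Server step, if $H$ divides $t$.* The server samples $K$ devices and computes their average $\hat x$. Sampled devices set $x_i\leftarrow\hat x$. The others set $x_i\leftarrow(1-\omega)x_i+\omega\hat x$.

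Thus $\omega=0$ is S2S and $\omega=1$ is S2A. We measure the strength of a server step by
$$
\gamma=\log\frac{n}{(1-\omega)(n-K)}\in(0,\infty].
$$

**Lemma 1 (Surviving disagreement).** *Suppose the two cliques hold $x_+$ and $x_-$ before a server step. For every sampled set, device $i$ afterwards holds $x_-+\lambda_i(x_+-x_-)$ with $\lambda_i\in[0,1]$, and*
$$
\mu:=\operatorname{avg}_{i\in\mathcal V_+}\lambda_i-\operatorname{avg}_{i\in\mathcal V_-}\lambda_i\ge e^{-\gamma}.
$$

## 5 Unified Complexity Analysis

We use the assumptions of Rodio et al. and collect their noise constants into one parameter $\zeta$.

**Assumption 1 (Smoothness).** Every $F_i(\cdot,\xi)$ has an $L$-Lipschitz gradient, and $f(x^{(0)})-\inf f\le\Delta$.

**Assumption 2 (Variance).** Data samples are independent across devices and rounds. Stochastic gradients are unbiased, with variance at most $\bar\sigma^2$.

**Assumption 3 (Heterogeneity).** For every $x$, the matrix $G$ with columns $\nabla F_i(x,\xi_i)$ satisfies
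$$
\tfrac1n\mathbb E\|G(W-\Pi_C)\|_F^2\le\bar\zeta_{\rm intra}^2,\qquad
\tfrac1n\mathbb E\|G(\Pi_C-\Pi)\|_F^2\le\bar\zeta_{\rm inter}^2,
$$
where $\bar\zeta_{\rm intra}^2+\bar\zeta_{\rm inter}^2+\bar\sigma^2/n\le\zeta^2$.

Define
$$
N=\frac{L\Delta}{\epsilon},\qquad \Lambda=\log\frac{\sqrt\epsilon}{\zeta},\qquad \theta=\min\{H,\gamma,\Lambda\}.
$$

### 5.1 Main Results

Below, $c>0$ is a sufficiently small absolute constant. The proofs are in Appendices A–C.

**Theorem 1 (Lower bound for every schedule).** *Let $2\le\Lambda\le cN$ and $1\le T\le cNH/\theta$. Fix any stepsizes $\eta_0,\dots,\eta_{T-1}\in[0,1/L]$.*

**(a) Exact gradients.** *There is an instance on the two-clique network that satisfies Assumptions 1–3 with $\bar\sigma=\bar\zeta_{\rm intra}=0$ and on which, for every sequence of sampled sets,*
$$
\min_{0\le t\le T}\|\nabla f(\bar x^{(t)})\|^2>\epsilon .
$$

**(b) Identical data.** *Replace $\Lambda$ by $\Lambda'=\Lambda+\log(nHN)$ in the condition $\Lambda\le cN$ and in $\theta$. Then there is a two-clique instance satisfying Assumptions 1–3 in which all devices share one loss and one data distribution, $\bar\sigma\le\zeta$, and the same conclusion holds with probability at least $0.99$.*

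**Theorem 2 (Matching upper bound).** *Let Assumptions 1–3 hold on any network, with $N\ge1$ and $\Lambda\ge2$. Let each sampled set be drawn independently and uniformly. With the constant stepsize $\eta=\theta/(8LH)$ and any $T\ge32NH/\theta$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\epsilon .
$$
*If $\Lambda\ge6N$, this also holds with $\eta=1/(8L)$ and $T=\lceil32N\rceil$.*

The instance in Theorem 1 depends on the schedule, its dimension is very large, and its constant is very small. The next result uses a single planar instance, at the price of a restriction on the samples. Call a sampled set *balanced* if it has $K/2$ devices in each clique.

**Theorem 3 (A planar instance for S2S).** *Let $\omega=0$, $2\le K\le n/2$ and $2\le\Lambda\le cN$. There is a two-clique instance on $\mathbb R^2$, with exact gradients and satisfying Assumptions 1–3, with the following properties. Suppose each sampled set is balanced or lies inside one clique, which is automatic for $K=2$. Then:*

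1. *For all stepsizes $\eta_t\in[0,1/L]$, even adaptively chosen, $\|\nabla f(\bar x^{(t)})\|^2>\epsilon$ for all $t\le cNHn/K$.*
2. *For a constant stepsize with $800K/(nH)\le\eta L\le1$, this holds for all $t\ge0$.*
3. *If every sample is balanced and $nH/K\le cN$, both claims hold with $\bar x^{(t)}$ replaced by any convex combination of the models $x_i^{(s)}$, $s\le t$.*

### 5.2 Discussion

For $2\le\Lambda\le cN$, the worst-case complexity under the best schedule is $\Theta(NH/\theta)$ rounds, or $\Theta(N/\theta)$ server steps. For $K\le n/2$ this gives:

| Primitive | Rounds | Server messages, both directions |
|---|---|---|
| S2S | $\Theta(NHn/K)$ | $\Theta(nN)$ |
| S2A | $\Theta(NH/\min\{H,\Lambda\})$ | $\Theta(nN/\min\{H,\Lambda\})$ |

**Comparison with the earlier bounds.** On two cliques with exact gradients, the non-convex parts of Theorems 1 and 2 of Rodio et al. give
$$
O\!\left(N+\tfrac{n-1}{K-1}NHe^{-\Lambda}\right)\ \text{for S2S},\qquad O\!\left(N+NHe^{-\Lambda}\right)\ \text{for S2A}.
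$$
At $\Lambda=2+\log(nH)$ both are $O(N)$. For large $N$, our Theorem 1 requires $\Omega(NHn/K)$ and $\Omega(NH/\log(nH))$ rounds, respectively. Both bounds therefore need an additional term of order $NH/\theta$.

The gap in their proof is step (k) of their Lemma 5. It applies the heterogeneity assumption, which concerns gradients at a common point, to gradients at different local models. Our results do not concern their convex bounds. They support and strengthen their advice to prefer S2A at low heterogeneity.

**Effect of the sampling rate.** The proof of Theorem 1 uses the server only through Lemma 1. Suppose the server sees all $n$ models and overwrites any $K\le n/4$ of them with arbitrary convex combinations of the current models. Then $\mu\ge1-2K/n$, and the bound $\Omega(NHn/K)$ persists. The bottleneck is therefore the downlink.

**Effect of the server period.** Under S2A, lengthening the period up to $H\approx\Lambda$ reduces the number of server steps proportionally. Under S2S with $K\le n/2$, it saves at most a constant factor. In Theorem 3(3) the server is actually harmful: without it, each clique would run gradient descent with gradient error $\zeta$ and succeed in $O(N)$ rounds.

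**Effect of damping.** For $K\le n/2$, a broadcast with any fixed weight $\omega\in(0,1)$ needs order $N$ server steps. The further gain of S2A requires the disagreement to be erased almost completely.

### 5.3 Heterogeneity Regimes

- **Negligible ($\Lambda\ge6N$).** Every primitive needs only $O(N)$ rounds. The range of $\Lambda$ in Theorem 1 is thus optimal up to a constant.
- **Low ($2\le\Lambda\le cN$).** For $K\le n/2$, S2A is faster than S2S in the worst case by a factor $\Theta\big(\frac nK\min\{H,\Lambda\}\big)$.
- **High ($\Lambda<2$).** The lower bounds for $\Lambda=2$ remain valid. We do not claim that they are tight here.

## 6 Conclusion

On non-convex problems, similar data do not make partial dissemination free. In the worst case, S2S must contact each device $\Omega(N)$ times on average, as fully synchronous gradient descent does, whatever the stepsize schedule. Two questions remain open: the exact complexity on a given network other than two cliques, and whether adaptive or randomized schedules help under uniform sampling with $K>2$.

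---

# Appendix

Appendix A proves the general lower bound, Appendix B the upper bound, and Appendix C the planar lower bound.

## A Lower Bound for Every Schedule

### A.1 Two-Clique Dynamics

*Proof of Lemma 1.* Let $\pi$ be the fraction of the sample that lies in $\mathcal V_+$. Sampled devices have $\lambda_i=\pi$. The others have $\lambda_i=\pi+(1-\omega)(1-\pi)$ in $\mathcal V_+$ and $\lambda_i=\pi-(1-\omega)\pi$ in $\mathcal V_-$. The sampled fractions of the two cliques are $2\pi K/n$ and $2(1-\pi)K/n$. Hence
$$
\mu=(1-\omega)\big(1-4\pi(1-\pi)K/n\big)\ge e^{-\gamma}.\qquad\square
$$

Let $x_\pm^t$ be the clique models after the D2D mixing of round $t-1$, with $x_\pm^0=x^{(0)}$. *Step $t$* leads from $x^t_\pm$ to $x^{t+1}_\pm$. It begins with the server step of round $t-1$, if there is one, after which the devices hold $x_i^{(t)}$. It ends with the descent and mixing of round $t$.

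The *cost* of step $t$ is $\gamma_t=\gamma$ if it contains a server step, and $\gamma_t=0$ otherwise. For any block $w$ of coordinates, Lemma 1 and $1-e^{-\gamma}\le\gamma$ give:

- **(P1)** Every $w_i^{(t)}$ lies on the segment between $w_+^t$ and $w_-^t$.
- **(P2)** The two clique averages of $w_i^{(t)}$ differ by $\mu_t(w_+^t-w_-^t)$, where $e^{-\gamma_t}\le\mu_t\le1$.
- **(P3)** If $\gamma_t<\infty$, then $\operatorname{avg}_{i\in\mathcal V_\pm}\|w_i^{(t)}-w_\pm^t\|\le\gamma_t\|w_+^t-w_-^t\|$.

**Rescaling.** For $s,\bar\eta>0$, consider the transformation
$$
\tilde F(x,\xi)=\frac{s^2}{L\bar\eta}\,F\Big(\frac{L\bar\eta}{s}x,\xi\Big).\tag{1}
$$
It multiplies gradients by $s$ and smoothness constants by $L\bar\eta$. A run on $\tilde F$ with stepsizes $\tilde\eta_t\le1/L$ corresponds to a run on $F$ with stepsizes $\eta_t=L\bar\eta\tilde\eta_t\le\bar\eta$. We work with the normalized run.

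Let $\ell\ge1$ be the absolute constant of Lemma 4 below. It does not depend on the following choices:
$$
\bar\eta=\min\{10^{-4},1/\ell\},\qquad c_0=e^{-4\ell}/600,\qquad z=e^{-\Lambda}/(4\ell).
$$

### A.2 Building Blocks

**Lemma 2 (Expanding map).** *For every $d$ there is a smooth map $\Phi$ from $\mathbb R^d$ to the unit sphere of a finite-dimensional space, with first and second derivatives bounded by absolute constants, such that $\|y-y'\|\le3$ implies*
$$
\langle\Phi(y),\Phi(y')\rangle\ge0,\qquad\|\Phi(y)-\Phi(y')\|\ge\min\{4\|y-y'\|,1\}.
$$

*Proof.* Let $\nu\in\mathbb R^d$ have independent coordinates, each equal to half the sum of $144$ independent uniform signs. Let $p_\nu$ be its probability mass function, and set
$$
\Phi(y)=\big(\sqrt{p_\nu}\cos\langle\nu,y\rangle,\ \sqrt{p_\nu}\sin\langle\nu,y\rangle\big)_\nu .
$$
Then $\|\Phi\|=1$. Along a unit vector $v$, the first and second derivatives have squared norms $\mathbb E\langle\nu,v\rangle^2=36$ and $\mathbb E\langle\nu,v\rangle^4\le3\cdot36^2$.

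Put $\delta=y-y'$. Since $0\le\cos r\le e^{-r^2/2}$ for $|r|\le3/2$,
$$
\langle\Phi(y),\Phi(y')\rangle=\prod_j\cos^{144}(\delta_j/2)\in\big[0,e^{-18\|\delta\|^2}\big].
$$
Therefore $\|\Phi(y)-\Phi(y')\|^2\ge2(1-e^{-18\|\delta\|^2})\ge\min\{18\|\delta\|^2,1\}$. $\square$

We also fix the following functions.

- $\beta(u)=\sin^2(\pi u/2)$ on $[0,2]$ and $\beta=0$ elsewhere. It satisfies $\int\beta=1$, $|\beta'|\le2$ and $(\beta')^2\le\pi^2\beta$. Put $B(u)=\int_{-\infty}^u\beta$.
- $h(0)=0$, and $-h'$ equals $1$ on $[-1,5]$, equals $0$ outside $[-2,6]$, and is linear in between.
- $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,2]$, and vanishes on $[3,\infty)$. Put $P(y)=\chi(\|y\|)y$.
- $\psi:\mathbb R\to[0,1]$ is smooth, is supported in $[0.5,0.95]$, and satisfies $\psi(r)=r$ on $[0.65,0.92]$.

### A.3 From a Schedule to a Plan

For bookkeeping, continue the run with $\eta_t=\bar\eta$ for $t\ge T$ and with no server steps after step $T$. Cut the steps into consecutive *stages*, closing a stage as soon as its stepsizes sum to at least $3$. Each sum then lies in $[3,4]$. Keep the stages that meet $\{0,\dots,T\}$. The cost $\Gamma$ of a stage is the total cost of its steps.

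Set $J_0=\lceil\log_2(1/z)\rceil$ for part (a) and $J_0=\lceil\log_2(nT/z)\rceil$ for part (b). We label the stages in order, using a counter $J$ that starts at $\infty$. The counter bounds the number of doublings still needed to separate the cliques. Apply the following rule to the first unlabelled stage, and repeat.

1. If $\Gamma>c_0$, label it *idle* and set $J\leftarrow J+\lceil2\Gamma\rceil$.
2. If $\Gamma\le c_0$ and $J>J_0$, label it a *seed* and set $J\leftarrow J_0$.
3. Otherwise label it an *amplifier* and set $J\leftarrow J-1$. If now $J=0$, label as a *window* the longest run of immediately following stages, possibly empty, with total cost at most $c_0$. Then set $J\leftarrow1$.

A window with at least three stages is a *hold*. The stages of a hold other than its first and last are *untimed*. All remaining stages are *timed*. The plan does not depend on the sampled sets.

**Lemma 3 (Counting).** *In part (a), the number of timed stages is $m=O(\Lambda+T\theta/H)$. In part (b), the same holds with $\Lambda'$ in place of $\Lambda$.*

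*Proof.* There are $\lceil T/H\rceil$ server steps, so
$$
\Sigma:=\sum_{\text{stages}}\min\{\Gamma,\Lambda\}\le(T/H+1)\min\{\gamma,\Lambda\}.
$$
There are at most $\Sigma/c_0$ idle stages. Each window except possibly the last, together with the stage after it, costs more than $c_0$. These groups of stages are disjoint, so there are at most $1+\Sigma/c_0$ windows. Each contains at most two timed stages.

Every seed and every amplifier decreases the nonnegative quantity $\min\{J,J_0+1\}$ by one. This quantity starts at $J_0+1=O(\Lambda)$. It increases by one per window, and by at most $\min\{\lceil2\Gamma\rceil,J_0+1\}=O(\min\{\Gamma,\Lambda\})$ per idle stage. Hence $m=O(\Lambda+\Sigma)$. Combining this with $m\le T+1$ proves the claim.

In part (b), $\gamma\ge2/n$ gives $T\le nHN$. Thus $J_0=O(\Lambda')$, and the same argument applies. $\square$

### A.4 The Instance

Each timed stage $k$ has a scalar *timer* $u_k$. The model coordinate that stores it is $Au_k$, with $A=200$. Each seed or amplifier $k$ has a vector *register* $y_k$, initially zero.

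Seed registers lie in $\mathbb R^M$. For an amplifier $k$, let $k^-$ be the most recent earlier seed or amplifier. Its register $y_k$ lies in the target space of the map $\Phi$ of Lemma 2 for the space of $y_{k^-}$. Write a hold as $[a,b]$, where $a$ and $b$ are its first and last stages. For a unit vector $\xi\in\mathbb R^M$, define
$$
\begin{aligned}
f(x)={}&\sum_{k\text{ timed}}A^2h(u_k)-\sum_{k\text{ amplifier}}\beta(u_k)\langle P(y_k),\Phi(y_{k^-})\rangle\\
&+\sum_{[a,b]\text{ hold}}B(u_a)\big(1-B(u_b)\big)\psi(\|y_{a-1}\|),\\[4pt]
g(x,\xi)={}&\chi\Big(\sum_{k\text{ seed}}\beta(u_k)\Big)\sum_{k\text{ seed}}\beta(u_k)\langle P(y_k),\xi\rangle .
\end{aligned}
$$
Every device uses the loss $F(x,\xi)=f(x)-zg(x,\xi)$.

- In part (a), $M=1$ and the devices in $\mathcal V_\pm$ always have $\xi=\pm1$.
- In part (b), $M=100(nT)^2$ and every device draws $\xi$ uniformly from $\{\pm e_1,\dots,\pm e_M\}$. With probability at least $0.99$, the $nT$ draws of rounds $0,\dots,T-1$ are pairwise orthogonal. We work on this event.

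In both cases the global objective is $f$.

The *free update* of a timer is $u\mapsto u-\eta_th'(u)$. It is an increasing bijection of $\mathbb R$ that never decreases $u$. We initialize $u_k$ so that free updates bring it to exactly $0$ at the start of stage $k$.

**Lemma 4 (Regularity).** *There is an absolute constant $\ell\ge1$ such that, for every plan and every $z\le1$, the loss $F(\cdot,\xi)$ and every partial sum of the terms of $f$ are $\ell$-smooth. Moreover, $\|\nabla g\|\le\ell$, $|\partial g/\partial u_k|\le\ell$, and $\sup f-\inf f=O(m)$.*

*Proof.* The function $f$ has $O(m)$ terms. Each is bounded and has a Lipschitz gradient, with constants independent of dimension. Each timer or register occurs in at most three terms. This proves the claims about $f$.

Write $g=\chi(g_1)g_2$, where $g_1$ and $g_2$ are the two sums over seeds. Their Hessians, defined almost everywhere, are block diagonal with bounded blocks. The function $g$ vanishes unless $g_1\le3$. On that set $|g_2|\le9$, and the inequalities $\beta^2\le\beta$ and $(\beta')^2\le\pi^2\beta$ give $\|\nabla g_1\|^2+\|\nabla g_2\|^2=O(g_1)=O(1)$. The product rule now bounds the gradient and Hessian of $g$. $\square$

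### A.5 Intermediate Lemmas

Within a stage, let $s_t\in[0,4]$ be the sum of its stepsizes before step $t$.

**Lemma 5 (Timers).** *On every device, $u_k\le0$ before stage $k$, $|u_k-s_t|\le10^{-3}$ during it, and $u_k\ge2$ after it. Moreover, $\|\nabla f(\bar x^{(t)})\|\ge1$ at every step $t$ of a timed stage.*

*Proof.* Let $V$ be the loss without its $h$-terms. A gradient step acts on the timer by
$$
u_k\leftarrow u_k-\eta_th'(u_k)-\eta_tA^{-2}\,\partial V/\partial u_k .
$$
Here $|\partial V/\partial u_k|\le6$, and this derivative vanishes for $u_k\notin(0,2)$. Hence all devices follow the free update until stage $k$ begins.

During the stage $h'(u_k)=-1$, and averaging preserves intervals. By induction, $|u_k-s_t|\le6s_t/A^2\le10^{-3}$. At the end of the stage $u_k\ge2$. Free updates and averaging preserve this inequality.

During the stage, the average model also has $u_k\in[-1,5]$. The derivative of $f$ in the coordinate $Au_k$ therefore has magnitude at least $A-6/A\ge1$. $\square$

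By Lemma 5, a seed or amplifier term has zero gradient at all device models and their averages outside its own stage. The same holds for a hold term outside its hold. In particular, each register is still zero when its stage begins.

Since $\beta$ is $2$-Lipschitz, any values $u^t$ with $|u^t-s_t|\le10^{-3}$ throughout a stage satisfy
$$
\Big|\sum_{t\in\text{stage}}\eta_t\beta(u^t)-1\Big|\le8(10^{-3}+\bar\eta)\le0.01.\tag{2}
$$

The *gap* of a register $y$ is $\|y_+-y_-\|$.

**Lemma 6 (Seeds).** *After a seed stage that ends by time $T$, its register satisfies $\|y_\pm\|\le1$ and has gap at least $2^{-J_0}$.*

*Proof.* During the stage $g_1\le1$, and by induction $\|y\|\le zs_t\le1$ on every device. Both cutoffs are therefore inactive. By (P2), the difference $\delta=y_+-y_-$ obeys
$$
\delta^{t+1}=\mu_t\delta^t+\frac{2z\eta_t}{n}\Big(\sum_{i\in\mathcal V_+}\beta(u_i^{(t)})\xi_i^t-\sum_{i\in\mathcal V_-}\beta(u_i^{(t)})\xi_i^t\Big),
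$$
where $u_i^{(t)}$ is this stage's timer on device $i$. Every product of the $\mu_t$ within the stage is at least $e^{-c_0}$.

In part (a), all increments have the same sign. By (2), the final gap is at least $1.98e^{-c_0}z\ge z$.

In part (b), the individual increments are orthogonal. By (2), some step has $\eta_t\beta(u_1^{(t)})\ge0.99/T$. This increment alone gives a gap of at least $z/(nT)$. $\square$

**Lemma 7 (Amplifiers).** *Suppose amplifier $k$ starts with clique values $y'_\pm$ in register $y_{k^-}$, and $d:=\|y'_+-y'_-\|\le3$. Then there is $\rho\in[0.99,1.01]$ such that, at the end of the stage, the register $y=y_k$ satisfies*
$$
\|y_\pm-\rho\,\Phi(y'_\pm)\|\le d/600 .
$$
*In particular, $\|y_\pm\|\le1.02$, and the gap of $y$ is at least $\min\{2d,1/2\}$.*

*Proof.* Let $w=(Au_k,y_k,y_{k^-})$. During the stage, local descent acts on $w$ through the gradient-step map $\Psi_t$ of the function
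$$
A^2h(u_k)-\beta(u_k)\langle P(y_k),\Phi(y_{k^-})\rangle .
$$
This map is $(1+\eta_t\ell)$-Lipschitz.

*Without the server.* Let $\tilde w_\pm^{t+1}=\Psi_t(\tilde w_\pm^t)$, starting from $(0,0,y'_\pm)$. We claim that $\tilde w^t_\pm=(Au^t,\rho_t\Phi(y'_\pm),y'_\pm)$, where $u^t$ and $\rho_t$ start at zero and
$$
\rho_{t+1}=\rho_t+\eta_t\beta(u^t),\qquad u^{t+1}=u^t+\eta_t\big(1+A^{-2}\beta'(u^t)\rho_t\big).
$$
The timer estimate of Lemma 5 applies to these trajectories as well. By (2), $\rho_t\le1.01$, so $P$ acts as the identity. Since $\|\Phi\|\equiv1$, we have $D\Phi^\top\Phi=0$, so the gradient in the third block vanishes. The claim follows by induction. The final value $\rho$ is the same for both signs and lies in $[0.99,1.01]$ by (2).

*With the server.* Let $Q_t\le e^{4\ell}$ be the product of the factors $1+\eta_r\ell$ over the earlier steps of the stage. We have $w_\pm^{t+1}=\operatorname{avg}_{i\in\mathcal V_\pm}\Psi_t(w_i^{(t)})$, so (P1) gives $\|w_+^t-w_-^t\|\le Q_td$. By (P3), the error $E_t=\max_\pm\|w_\pm^t-\tilde w_\pm^t\|$ satisfies
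$$
E_{t+1}\le(1+\eta_t\ell)(E_t+\gamma_tQ_td).
$$
Hence $E_t\le Q_tc_0d\le d/600$.

Finally, Lemma 2 shows that the new gap is at least $0.99\min\{4d,1\}-d/300\ge\min\{2d,1/2\}$. $\square$

**Lemma 8 (Windows).** *Suppose a window follows an amplifier for which $1/4\le d\le3$ in Lemma 7. After the window, that amplifier's register satisfies $\|y_\pm\|\le1.03$ and has gap at least $1/4$. At every untimed step $t$ of the window, $\|\nabla f(\bar x^{(t)})\|\ge1$.*

*Proof.* Put $p_\pm=\rho\Phi(y'_\pm)$. By Lemma 2, $\langle\Phi(y'_+),\Phi(y'_-)\rangle\in[0,1/2]$. Thus
$$
\|p_+-p_-\|\ge0.99,\qquad\|(p_++p_-)/2\|\in[0.70,0.88].
$$

Initially $\|y_\pm-p_\pm\|\le0.01$. We show that this distance stays at most $0.02$. While it does, $\|y_\pm\|\in[0.97,1.03]$, so the gradient of $\psi(\|\cdot\|)$ vanishes at $y_\pm$. At a device $i\in\mathcal V_\pm$, the gradient of the loss in $y$ therefore has norm at most $\ell\|y_i^{(t)}-y^t_\pm\|$. By (P3), step $t$ moves $y_\pm$ by at most $3(1+\eta_t\ell)\gamma_t\le6\gamma_t$. The total movement is at most $6c_0\le0.01$, which closes the induction. The norm and gap bounds follow.

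Again by (P3), the average $\bar y^{(t)}$ lies within $0.02+3c_0\le0.03$ of $(p_++p_-)/2$. Hence $\|\bar y^{(t)}\|\in[0.67,0.91]$. At an untimed step, Lemma 5 gives $B(u_a)(1-B(u_b))=1$ at the average model. The gradient of $f$ in $y$ then has norm $\psi'(\|\bar y^{(t)}\|)=1$. $\square$

### A.6 Proof of Theorem 1

We claim that whenever the labelling rule is applied with $J<\infty$, the most recently written register satisfies
$$
\|y_\pm\|\le3/2,\qquad\|y_+-y_-\|\ge2^{-J-1}.\tag{3}
$$
We always have $J\ge1$ at these times. There are four cases.

- An idle stage exerts no force on the register. By (P1) the norm bound persists. By (P2) the gap is multiplied by at least $e^{-\Gamma}\ge2^{-\lceil2\Gamma\rceil}$.
- A seed establishes (3) by Lemma 6.
- An amplifier with $J\ge2$ preserves (3) by Lemma 7.
- An amplifier with $J=1$ has $d\ge1/4$. Lemma 8 applies to its window and restores (3) with $J=1$.

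Lemmas 5 and 8 now give $\|\nabla f(\bar x^{(t)})\|\ge1$ for all $t\le T$ and all sampled sets.

Apply (1) with $s=2\sqrt\epsilon$. The rescaled losses are $L$-smooth, and the squared gradient norm at every average iterate is at least $4\epsilon$. The gradient of every sample loss is within $sz\ell=\zeta/2$ of the global gradient. Since $W=\Pi_C$, Assumptions 2 and 3 hold with $\bar\zeta_{\rm intra}=0$ and $\bar\zeta_{\rm inter},\bar\sigma\le\zeta/2$. In part (a), $\bar\sigma=0$.

By Lemmas 3 and 4, the initial suboptimality is $O(m\epsilon/L)=O(cN\epsilon/L)$. This is at most $\Delta$ when $c$ is small enough. $\square$

## B Upper Bound

We use the sampling identities in Lemmas 8 and 11 of Rodio et al. (2025), which are unaffected by the gap noted in Section 5.2. For fixed $X$, let $\Xi=\frac1n\|X(I-\Pi)\|_F^2$. Under uniform sampling, an S2S step preserves $\bar x$ and multiplies $\Xi$ by $\frac{n-K}{n-1}$ in expectation. Moreover,
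$$
\mathbb E\hat x=\bar x,\qquad\mathbb E\|\hat x-\bar x\|^2=\tfrac{n-K}{K(n-1)}\,\Xi\le\Xi .
$$

Let $D_t^2$ be the expectation of $\Xi$ at the start of round $t$. Let $(D_t')^2$ be its expectation after the D2D mixing of that round.

**Lemma 9 (Disagreement).** *In every round, $LD'_t+\zeta\le(1+\eta L)(LD_t+\zeta)$. In a round with a server step, $D_{t+1}\le e^{-\gamma/4}D'_t$. The server step shifts $\bar x$ by a conditionally centered vector with second moment at most $\omega^2(D'_t)^2$.*

*Proof.* Let $G(X)$ have columns $\nabla F_i(x_i,\xi_i)$. After mixing, the disagreement matrix is
$$
X(I-\Pi)W-\eta\big(G(X)-G(X\Pi)\big)(W-\Pi)-\eta\,G(X\Pi)(W-\Pi).
$$
We have $\|W\|_2\le1$, $\|W-\Pi\|_2\le1$ and $(W-\Pi_C)(\Pi_C-\Pi)=0$. In the norm $(\frac1n\mathbb E\|\cdot\|_F^2)^{1/2}$, the three terms are therefore at most $D_t$, $\eta LD_t$ and $\eta\zeta$. This proves the first claim.

The outcome of a server step equals $1-\omega$ times the S2S outcome, plus $\omega\hat x\mathbf 1^\top$. The average thus shifts by $\omega(\hat x-\bar x)$, and
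$$
D_{t+1}=(1-\omega)\sqrt{\tfrac{n-K}{n-1}}\;D'_t .
$$
Since $K\ge2$, we have $(n-1)^2\ge n(n-K)$. The factor is therefore at most $e^{-\gamma/4}$. $\square$

*Proof of Theorem 2.* Suppose $Z\ge\zeta$ bounds $LD_t$ and $LD'_t$ for all $t<T$. Let $v_t=\frac1n\sum_i\nabla f_i(x_i^{(t)})$, so that $\mathbb E\|v_t-\nabla f(\bar x^{(t)})\|^2\le Z^2$. By smoothness and $\eta L\le1$, descent and mixing change $\mathbb Ef(\bar x)$ by at most
$$
-\eta\,\mathbb E\langle\nabla f(\bar x^{(t)}),v_t\rangle+\frac{L\eta^2}{2}\Big(\mathbb E\|v_t\|^2+\frac{\bar\sigma^2}{n}\Big)\le-\frac\eta2\mathbb E\|\nabla f(\bar x^{(t)})\|^2+\eta Z^2 .
$$
By Lemma 9, each server step adds at most $\omega^2Z^2/(2L)$. Summing gives
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\frac{2\Delta}{\eta T}+\Big(2+\frac{\omega^2\lceil T/H\rceil}{\eta LT}\Big)Z^2.\tag{4}
$$
Under both parameter choices $\eta LT\ge4N$, so the first term is at most $\epsilon/2$.

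For the first choice, put $b=\eta LH=\theta/8$. Suppose $LD\le e^{-b}\zeta$, as holds initially. By Lemma 9, $LD\le e^b\zeta$ until the next server step. That step multiplies $D$ by at most $e^{-\gamma/4}\le e^{-2b}$, which restores $LD\le e^{-b}\zeta$. We may therefore take $Z=e^b\zeta$, and
$$
Z^2\le e^{-7\Lambda/4}\epsilon\le\epsilon/22 .
$$
Since $\gamma\ge\omega$, we have $\theta\ge\omega$. The bracket in (4) is thus at most $2+8\omega^2/\theta+1/(4N)\le11$, which proves the first claim.

For the second choice, Lemma 9 allows $Z=e^{T/8}\zeta$. As $T\le33N$, we get $Z^2\le e^{33N/4-12N}\epsilon\le\epsilon/22$. The bracket in (4) is at most $10$. $\square$

## C The Planar Instance

### C.1 Construction

The objective is a descending ridge whose flanks carry periodic barriers. The cliques fall to opposite sides, and they can pass a barrier only when the server has pulled them back near the crest.

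Let $U=N/10^5$, which is at least $5$ for small $c$. Put $z=e^{-\Lambda}/5$ and $q=K/n\le1/2$. Let $a(r)=r$ for $r\le U$, and let $a'$ decrease linearly to $0$ on $[U,U+1]$ and vanish afterwards. Define
$$
f(u,v)=-a(u)-20\,a\big(\sqrt{1+v^2}\big)+\frac{8v^2}{1+v^2}\sin u .
$$
Devices in $\mathcal V_\pm$ use $f\mp zv$ and start at the origin.

Differentiating twice shows that $f$ is $100$-smooth. Also $f(0,0)-\inf f\le23U$. Rescaling by (1) with $\bar\eta=1/100$ and $s=5\sqrt\epsilon$ therefore gives Assumptions 1–3. It remains to prove $\|\nabla f\|\ge1/4$ at the relevant points, for stepsizes $\eta_t\le1/100$.

Let $\phi=-\partial_vf$, which is odd in $v$. For $v\ge0$ we have $-16\le\phi\le36$. If also $\sqrt{1+v^2}\le U$, then
$$
\phi=\frac{20v}{\sqrt{1+v^2}}-\frac{16v\sin u}{(1+v^2)^2}\ge\frac{4v}{\sqrt{1+v^2}}\ge\min\{v,3\}.\tag{5}
$$
Consequently $\|\nabla f\|\ge1/4$ on the convex set
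$$
\mathcal R=\{(u,v):u\le U,\ \sqrt{1+v^2}\le U\}.
$$
For $|v|\ge1/4$ this follows from (5). For $|v|<1/4$ it follows from $-\partial_uf\ge1/2$.

### C.2 Proof of Theorem 3

By induction, the clique models before step $t$ have the form $(u_t,\pm v_t)$ with $v_t\ge0$. Indeed, a balanced sample moves a fraction $q$ of each clique to $(u_t,0)$, and a sample inside one clique changes nothing. Let $q_t=q$ if step $t$ contains a balanced server step, and $q_t=0$ otherwise. Then $\bar x^{(t)}=(u_t,0)$ and
$$
\begin{aligned}
u_{t+1}&=u_t+\eta_t\Big(a'(u_t)-(1-q_t)\frac{8v_t^2}{1+v_t^2}\cos u_t\Big),\\
v_{t+1}&=(1-q_t)\big(v_t+\eta_t\phi(u_t,v_t)\big)+\eta_tz .
\end{aligned}
$$
Put $w_t=\min\{v_t,3\}$. Using (5) for $v_t\le4$ and $\phi\ge-16$ for $v_t>4$, we obtain
$$
w_{t+1}\ge(1-q_t)\min\{(1+\eta_t)w_t+\eta_tz,\ 3\}.\tag{6}
$$

*Barriers.* We always have $u_{t+1}-u_t\le9\eta_t\le0.09$. Suppose $u_t\le2\pi j<u_{t+1}$ for an integer $j$. Then $\cos u_t\ge1/2$. If $v_t\ge1$, the update would give $u_{t+1}\le u_t$, a contradiction. Every such crossing therefore has $v_t<1$.

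*Claim 1.* For $j\ge1$, let $t_j$ be the step at which $u$ first crosses $2\pi j$, and set $t_0=0$. Between $t_j$ and $t_{j+1}$, the coordinate $u$ advances by at least $6$. The stepsizes in this interval thus sum to at least $2/3$. Unrolling (6), and using $w_{t_j}<1$,
$$
w_{t_{j+1}}\ge\Big(\tfrac53w_{t_j}+\tfrac23z\Big)\prod_{t_j\le t<t_{j+1}}(1-q_t).
$$
Since $1-q\ge e^{-2q}$, it follows that
$$
1>w_{t_j}\ge\tfrac23z\,(5/3)^{j-1}e^{-2q(t_j/H+1)} .
$$
Hence $j=O(\Lambda+qt_j/H)$, and so $u_t\le O(\Lambda+qt/H)$. For small $c$, this is at most $U$ whenever $t\le cNH/q$. Thus $\bar x^{(t)}\in\mathcal R$. The argument holds for every realized stepsize sequence, so it covers adaptive choices.

*Claim 2.* In normalized units the hypothesis reads $\eta H\ge8q$. Until the minimum in (6) first equals $3$,
$$
3\ge w_t\ge z\big((1+\eta)^t-1\big)(1-q)^{t/H+1}\ge\tfrac z2\big(e^{\eta t/2}-1\big)e^{-\eta t/4}.
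$$
The minimum therefore equals $3$ at some time with $\eta t=O(\Lambda)$. Up to that time, $u_t\le9\eta t=O(\Lambda)$.

Since $(1-q)(1+\eta)^H\ge1$, the minimum equals $3$ again at every later server step. Thus $w_t\ge3(1-q)>1$ from then on, and no further barrier is crossed. Hence $u_t\le O(\Lambda)\le U$ for all $t$.

*Claim 3.* We have $v_{t+1}\le(1-q_t)v_t+1$. If all samples are balanced, this gives
$$
v_t\le\sum_{k\ge0}(1-q)^{\lfloor k/H\rfloor}=H/q\le cN .
$$
For small $c$, all device models therefore lie in $\mathcal R$ over the time ranges of Claims 1 and 2. So do their convex combinations. $\square$
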